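\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\trev}{\tau_{\mathrm{rev}}}
\newcommand{\tcl}{\tau_{\mathrm{cl}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\title{The Runtime Cost of Quantifier Reversal for Recurrent Neural Networks Approximating Quadratic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter, Abadie, and B\"olcskei proposed to approximate a function by a single ReLU recurrent neural network (RNN) that is chosen before the error tolerance $\eps$, receives its input once, and gains accuracy through runtime alone. Their paradigm is intended for settings with little memory. We show that in such settings the reversal of quantifiers can increase the runtime exponentially.

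Let the target be a quadratic polynomial with Hessian of rank $r$, and allow $m=r+k$ neurons, where $200\le k\le r$. As $\eps\to0$, the optimal number of time steps per bit of accuracy is of order $r/k$ if the RNN is chosen before $\eps$. It is of order $\log(1+r/k)$ if the RNN is chosen after $\eps$. For $m\ge\max\{2r,r+4\}$ the gap closes, and both numbers are of order $1/\log(m/r)$. All these orders are sharp up to absolute constants.

The lower bounds hold for polynomials of any degree and arbitrary real weights, and they do not use weight sharing. The gap arises because a network that must remain able to improve its answer cannot overwrite its input, whereas a network that knows $\eps$ can.
\end{abstract}

\section{Introduction}

From the universal approximation theorem \cite{cybenko} to the quantitative theory of deep ReLU networks \cite{yarotsky,elbrachter}, the approximating network has usually been selected with knowledge of the error tolerance:
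\begin{equation}\label{eq:classical}
\forall f:\ \forall\eps:\ \exists\,\mathcal N:\quad \mathcal N\text{ attains error }\eps\text{ for }f.
\end{equation}
Hutter, Abadie, and B\"olcskei \cite{hab} asked instead for statements of the type
\begin{equation}\label{eq:reversed}
\forall f:\ \exists\,\mathcal N:\ \forall\eps:\quad \mathcal N\text{ attains error }\eps\text{ for }f\text{ when run long enough}.
\end{equation}
For univariate polynomials they obtained \eqref{eq:reversed} with runtime $O(\log(1/\eps))$, which is the depth of the classical constructions. They named small memory as a practical attraction of the paradigm, and multivariate polynomials as its next application.

This suggests asking whether their constructions can be improved until \eqref{eq:reversed} is as fast as \eqref{eq:classical}, up to an absolute constant, \emph{with the same number of neurons}. We show that this is impossible already for quadratic polynomials, such as the squared Euclidean norm or the inner product, and we determine the loss. The network model is that of \cite{hab}.

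\begin{definition}[RNN]
Let $\rho(u)=\max\{0,u\}$, applied to vectors entry by entry. An RNN $\cR$ with $m$ neurons has weights $A_h\in\R^{m\times m}$, $A_x\in\R^{m\times d}$, $b_h\in\R^m$, $A_o\in\R^{1\times m}$, and $b_o\in\R$. An input $x\in\R^d$, presented at time $0$ only, generates the hidden states and outputs
\[
h[-1]=0,\qquad h[t]=\rho\bigl(A_hh[t-1]+A_xx\ind{t=0}+b_h\bigr),\qquad (\cR\mathcal Dx)[t]=A_oh[t]+b_o,
\]
for $t\in\N_0$.
\end{definition}

Fix $D>0$ and let $\Omega=[-D,D]^d$. We measure runtime in time steps per bit of accuracy. The two paradigms then differ only in the order of an infimum and a limit.

\begin{definition}
For $f:\Omega\to\R$, let $\err(\cR,t)=\sup_{x\in\Omega}|(\cR\mathcal Dx)[t]-f(x)|$. Let $T(\cR,\eps)$ be the least $t_0\in\N_0$ such that $\err(\cR,t)\le\eps$ for all $t\ge t_0$, or $\infty$ if there is none. Set
\[
\tcl(f,m)=\limsup_{\eps\to0}\ \inf_{\cR}\ \frac{T(\cR,\eps)}{\log(1/\eps)},
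\qquad
\trev(f,m)=\inf_{\cR}\ \limsup_{\eps\to0}\ \frac{T(\cR,\eps)}{\log(1/\eps)},
\]
where both infima range over the RNNs with at most $m$ neurons.
\end{definition}

Clearly $\tcl\le\trev$. Our main result identifies both quantities for quadratic targets.

\begin{theorem}\label{thm:main}
Let $q$ be a quadratic polynomial on $\R^d$ whose Hessian has rank $r\ge1$, and let $m=r+k$. Then
\[
\trev(q,m)\asymp\frac1{\log(m/r)}\quad\text{for }k\ge4,
\qquad
\tcl(q,m)\asymp\log\bigl(1+\trev(q,m)\bigr)\quad\text{for }k\ge200.
\]
In particular, for $200\le k\le r$,
\[
\trev(q,m)\asymp\frac rk\qquad\text{and}\qquad\tcl(q,m)\asymp\log\Bigl(1+\frac rk\Bigr).
\]
\end{theorem}

For example, with $d+200$ neurons and $d$ large, each bit of $x_1^2+\dots+x_d^2$ costs order $\log d$ steps under \eqref{eq:classical} and order $d$ steps under \eqref{eq:reversed}. Theorem~\ref{thm:detailed} restates the result with constants, which we have not optimized. Sections~\ref{sec:single} and~\ref{sec:known} contain the two constructions, and Sections~\ref{sec:regions} and~\ref{sec:lower} the lower bounds.

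\paragraph{Notation.} We write $\log$ for the binary and $\ln$ for the natural logarithm. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. Inequalities between vectors hold entrywise, and $\mathbf 1$ is the all-ones vector. A convex body is a compact convex set with nonempty interior.

\subsection{Relationship to earlier work}

Abadie, Hutter, and B\"olcskei \cite{ahb} extended \eqref{eq:reversed} to all continuous functions on an interval. The work closest to ours is that of Huang, Pang, and Ye \cite{hpy}. They show that, with sufficiently many neurons, one RNN per target attains on smoothness classes the same worst-case order of approximation as RNNs selected anew for each time budget. They also obtain exponential convergence for $d$-variate polynomials with $3d+O(1)$ neurons, and they rule out convergence at certain very small widths. Their constants may depend on the dimension and the width. Theorem~\ref{thm:main} determines this dependence for quadratic polynomials and finds that it separates the two paradigms.

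The standard lower bound for an individual smooth target counts linear pieces \cite{yarotsky,safran,ahb}. Applied along a line, it gives $\tcl\ge1/(2\log(m+1))$. Applied in $r$ dimensions, it gives $\tcl\ge1/(2\log(em/r))$. Both bounds are less than one, and neither depends on the order of the quantifiers. We use in addition that inactive neurons lower the rank of a layer. This observation was used for counting regions by Serra, Tjandraatmadja, and Ramalingam \cite{serra}, and related considerations underlie bounds on the minimal width \cite{hanin}.

\paragraph{Conceptual remark.} Suppose that more than $k$ of the $r+k$ neurons are inactive on an open set of inputs. The hidden state then loses a direction on which $q$ depends, and no later step can recover it. Under \eqref{eq:reversed} this must never happen. We show that the largest linear region can then shrink, on average, by a factor of only $2^{O(k)}$ per step, while each bit of accuracy requires a factor of $2^{r/2}$. Under \eqref{eq:classical}, a direction may be discarded once it has been resolved to within $\eps$. Its neuron can then help with the remaining directions, so the number of working neurons doubles at regular intervals.

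\section{Approximating a quadratic polynomial by a single RNN}\label{sec:single}

This section proves the upper bound on $\trev$. After diagonalizing the Hessian, we may write
\begin{equation}\label{eq:normal}
q(x)=\alpha(x)+\sum_{i=1}^r\sigma_iz_i(x)^2,
\end{equation}
with $\alpha$ affine, $z_i$ linear, and $\sigma_i\in\{-1,1\}$. Let $r_+$ and $r_-$ be the numbers of positive and negative signs, and choose $\Lambda>0$ such that $|z_i|\le\Lambda$ on $\Omega$ for all $i$.

The basic operation, which we call a fold, is a homogeneous form of Yarotsky's sawtooth identity \cite{yarotsky}. As in \cite{lu}, we allow more than two linear pieces.

\begin{lemma}\label{lem:fold}
Let $K\ge2$ be an integer, $\kappa\in[1/K,1)$, and $\gamma_j=-1+2j/K$. There are linear combinations $F(u,\theta)$ and $G(u,\theta)$ of $u$, $\theta$, and $\rho(u-\gamma_j\theta)$, $1\le j\le K-1$, such that $u$ has coefficient $-\kappa$ in $F$ and, for $\theta>0$ and $|u|\le\theta$,
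\[
|F(u,\theta)|\le\kappa^2\theta,\qquad \frac{u^2}{\theta}=G(u,\theta)+\frac{F(u,\theta)^2}{\kappa^2\theta}.
\]
\end{lemma}

\begin{proof}
Let $Z$ and $I$ be the piecewise linear functions on $[-1,1]$ with knots $\gamma_0,\dots,\gamma_K$ and values $Z(\gamma_j)=(-1)^j$ and $I(\gamma_j)=\gamma_j^2$. Between consecutive knots with midpoint $c$, we have $Z(v)^2=K^2(v-c)^2$ and $v^2-I(v)=(v-c)^2-K^{-2}$. Hence
\[
F(u,\theta)=\frac{\kappa\theta}{K}Z(u/\theta),\qquad G(u,\theta)=\theta\bigl(I(u/\theta)-K^{-2}\bigr)
\]
have the required form and satisfy the identity. Moreover, $|F|\le\kappa\theta/K\le\kappa^2\theta$, and $Z$ has slope $-K$ on its first piece.
\end{proof}

The next result realizes a recursion with geometrically decaying thresholds as an RNN, at the cost of one neuron.

\begin{lemma}\label{lem:realize}
Let $\lambda\in(0,1)$, and let $w[t]\in\R^n$ and $g[t]\in\R^{n'}$, $t\in\N_0$, satisfy
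\[
w[0]=Ex+b,\qquad g[t]=\rho\bigl(A'w[t]+c'\lambda^t\bigr),\qquad w[t+1]=Aw[t]+Bg[t]+c\lambda^t,
\]
with fixed matrices and vectors. Assume that $A$ is invertible and that $w[t]$ is bounded uniformly in $t$ and $x\in\Omega$. Then any given coordinate of $w[t+1]$ is, for all $t\in\N_0$ and $x\in\Omega$, the output at time $t$ of an RNN with $n+n'+1$ neurons.
\end{lemma}

\begin{proof}
Set $w[-1]=A^{-1}(b-c\lambda^{-1})$ and $g[-1]=0$, so that
\begin{equation}\label{eq:virtual}
w[t]=Aw[t-1]+Bg[t-1]+c\lambda^{t-1}+Ex\ind{t=0},\qquad t\in\N_0.
\end{equation}
For $t\ge-1$, let $s[t]=\lambda^{-1}-\lambda^t$ and
\[
h[t]=\bigl(w[t]-w[-1]+Ms[t]\mathbf 1,\ g[t],\ s[t]\bigr).
\]
Then $h[-1]=0$. For $t\ge0$ we have $s[t]\ge\lambda^{-1}-1>0$, so a large constant $M$ makes the first block nonnegative. Thus $\rho$ leaves the first and third blocks unchanged.

The quantities $w[t]$, $g[t]$, and $\lambda^t$ are fixed affine functions of $h[t]$. By \eqref{eq:virtual}, the first and third blocks of $h[t]$ and the argument of $\rho$ in $g[t]$ are therefore fixed affine functions of $(h[t-1],x\ind{t=0})$. This is an RNN recursion. Finally, for $t\ge0$, $w[t+1]$ is a fixed affine function of $h[t]$.
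\end{proof}

We now let the forms $z_i$ circulate in two queues, one for each sign, and fold those at the front. The thresholds decay by the same factor in every step, so no clock is needed.

\begin{theorem}\label{thm:queue}
Let $K\ge2$ be an integer and $\nu\in(0,1]$. For the target \eqref{eq:normal}, there is an RNN $\cR$ with $r+2+(K-1)(\lceil\nu r_+\rceil+\lceil\nu r_-\rceil)$ neurons such that
\[
\err(\cR,t)\le r\Lambda^2K^{2-2\nu t},\qquad t\in\N_0.
\]
\end{theorem}

\begin{proof}
Let $\lambda=K^{-2\nu}$. Consider a sign that occurs $n\ge1$ times in \eqref{eq:normal}, and number its forms $z_1,\dots,z_n$. Put
\[
\ell=\lceil\nu n\rceil\le n,\qquad\omega=\lambda^{1/\ell},\qquad\kappa=\omega^{n/2},\qquad\theta_j=\Lambda^2\omega^{j-n}.
\]
Since $\nu n\le\ell$, we have $\kappa\in[1/K,1)$. Also $\theta_{j+n}=\kappa^2\theta_j$, and $\theta_{\ell t+j}=\theta_j\lambda^t\le\Lambda^2K^2\lambda^t$ for $j\ge1$. Define
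\[
u_j=\sqrt{\theta_j}\,z_j\quad(1\le j\le n),\qquad u_{j+n}=F(u_j,\theta_j)\quad(j\ge1).
\]
For $j\le n$ we have $\theta_j\ge\Lambda^2$ and hence $|u_j|\le\theta_j$. By Lemma~\ref{lem:fold}, $|u_j|\le\theta_j$ holds for all $j$. At time $t$, the queue contains $u_{\ell t+1},\dots,u_{\ell t+n}$.

Let $\sum_\pm$ denote summation over the queues, each with its own parameters. Set
\[
y[0]=\alpha(x),\qquad y[t+1]=y[t]+\sum_\pm\pm\sum_{j=1}^{\ell}G(u_{\ell t+j},\theta_{\ell t+j}).
\]
By Lemma~\ref{lem:fold} and induction on $t$,
\[
q(x)=y[t]+\sum_\pm\pm\sum_{j=1}^n\frac{u_{\ell t+j}^2}{\theta_{\ell t+j}},
\]
and hence $|q(x)-y[t]|\le r\Lambda^2K^2\lambda^t$.

Collect the queues and $y[t]$ in the vector $w[t]\in\R^{r+1}$. It is bounded and follows a recursion as in Lemma~\ref{lem:realize}, with $K-1$ entries of $g[t]$ for each fold. On each queue, $A$ is a cyclic permutation matrix with $\ell$ entries multiplied by $-\kappa$. The coordinate $y$ has diagonal coefficient $1$ and does not enter the queues. Thus $A$ is block triangular and invertible. Lemma~\ref{lem:realize} yields an RNN of the stated size with output $y[t+1]$.
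\end{proof}

For $K=2$ and $\nu=1$, this gives error $O(4^{-t})$ with four neurons for squaring and six for multiplication, where \cite{hab} uses seven and fourteen. A four-neuron squaring network with a separate initial bias appears in \cite{hpy}. For general $m$ we obtain the following rate.

\begin{corollary}\label{cor:single}
For $m\ge r+4$, there are an RNN $\cR$ with at most $m$ neurons and a constant $C$ such that $\err(\cR,t)\le C(m/r)^{-t/3}$ for all $t\in\N_0$.
\end{corollary}

\begin{proof}
Let $k=m-r$. If $k\le r+3$, take $K=2$ and $\nu=(k-3)/r$. The integer $\lceil\nu r_+\rceil+\lceil\nu r_-\rceil$ is less than $\nu r+2=k-1$, so at most $m$ neurons are used. Moreover, $2\nu\ge k/(2r)\ge\frac13\log(m/r)$.

If $k>r+3$, take $\nu=1$ and $K=\lfloor(m-2)/r\rfloor\ge2$. This uses $Kr+2\le m$ neurons, and $m/r\le K+3\le K^3$.
\end{proof}

\section{Reusing neurons when the tolerance is known}\label{sec:known}

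We turn to the upper bound on $\tcl$. The idea is easiest to see in a feed-forward network of width $r+k$. One neuron holds a running sum, $r$ neurons hold the forms $z_i$, and the other $k-1$ neurons each fold one form. After about $\frac12\log(1/\eps)$ layers, these $k-1$ forms may be overwritten. Twice as many neurons are then available for folding, and all forms are finished after $\lceil\log(1+r/(k-1))\rceil$ such rounds.

In an RNN, a neuron must change its role while keeping its weights. We arrange this through an intermediate model.

\begin{definition}[Ring machine]
A ring machine has $s$ instructions and $2s$ blocks of $b$ real registers each, with the blocks arranged in a cycle.

An instruction is formulated for a pair $(X,Y)$ of consecutive blocks and has type $\max$ or $\min$. It designates some registers of the pair as targets. Each target $j$ is assigned an affine function $g_j$ of the non-target registers of the pair and, optionally, a label $\ell_j\in\N_0$.

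An instruction can be executed on any pair of consecutive blocks and at any address $a\in\N_0$. For every target $j$ that has label $a$ or no label, this replaces its content $w_j$ by $\max\{w_j,g_j\}$ or $\min\{w_j,g_j\}$, according to the type. A program is a finite list of executions with nondecreasing addresses.
\end{definition}

Our simulation stores the program in one real number, following Siegelmann and Sontag \cite{siegelmann}, and uses a rotating register array, as in \cite{hpy}. What matters here is that many registers are updated at once, while the number of extra neurons depends only on $s$.

\begin{lemma}\label{lem:ring}
Consider a program with $N$ executions and addresses at most $S$, run on initial contents that are affine in $x\in\Omega$. Let $\varphi$ be a linear function of the registers that is invariant under cyclic shifts of the blocks. There is an RNN with $2sb+3s+8$ neurons whose output, for all $x\in\Omega$ and $t\ge2sN+S^2+S$, is the value of $\varphi$ on the final contents.
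\end{lemma}

\begin{proof}
We first convert the program into a sequence of symbols $\chi_t\in\{0,\dots,Q\}$, where $Q=s+2$. At each time $t\ge1$, the blocks are shifted cyclically by one place. We denote this shift by $\Pi$. The symbol $\chi_t$ is then obeyed:
\begin{itemize}
\item symbol $0$ does nothing;
\item symbol $i\in\{1,\dots,s\}$ executes instruction $i$, at address $a$, on the blocks now in places $2i-1$ and $2i$;
\item symbols $s+1$ and $s+2$ increment the counters $a$ and $a'$, respectively, both of which start at $0$.
\end{itemize}
Any consecutive pair reaches the required places within $2s$ steps. To pass from address $a$ to $a+1$, we increment $a'$ exactly $2a+1$ times and then $a$ once. Thus $a'\ge a^2$ at all times, with equality at every execution. The program is complete by time $2sN+S^2+S$, and all later symbols are $0$. Write $w[t]$ for the register contents at time $t$, ordered by place, and $e_i[t]=\ind{\chi_t=i}$ for $1\le i\le s$, with $e_i[0]=0$.

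\medskip\noindent\emph{Generating the symbols.}
Let $\xi_t=\sum_{j\ge0}2\chi_{t+j}(2Q+2)^{-j}$, which lies in $[2\chi_t,2\chi_t+1)$. For $1\le i\le Q$,
\[
\ind{\chi_t\ge i}=\rho(\xi_t-2i+1)-\rho(\xi_t-2i),\qquad\text{and}\qquad \xi_{t+1}=(2Q+2)(\xi_t-2\chi_t).
\]
At time $t$, we keep the $3s+7$ nonnegative values $\rho(\xi_{t+1}-i)$ for $0\le i\le2Q$, $e_1[t],\dots,e_s[t]$, $a[t]$, and $a'[t]$. By the identities above, they evolve under one fixed ReLU layer. Moreover, $e_i[t+1]$, $a[t+1]$, and $a'[t+1]$ are affine functions of them.

\medskip\noindent\emph{Updating the registers.}
The $s$ instructions act on disjoint pairs of places. Define an affine map $U$ by
\[
(Uw)_j=\begin{cases}w_j-g_j(w),&j\text{ a target of type }\max,\\ g_j(w)-w_j,&j\text{ a target of type }\min,\\ w_j,&\text{otherwise.}\end{cases}
\]
The functions $g_j$ involve no targets. Hence $U$ is invertible, and updating target $j$ amounts to applying $\rho$ to $(Uw)_j$ while leaving the other coordinates of $Uw$ unchanged.

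Choose $M>0$ that bounds all entries of $Uw[t]$ and $U\Pi w[t]$ in absolute value, for all $t$ and $x\in\Omega$. This is possible because the program is finite. Define the offsets
\[
o_j[t]=M\cdot\begin{cases}
1-e_i[t]+\ell_j^2-2\ell_ja[t]+a'[t],&j\text{ a labeled target of instruction }i,\\
1-e_i[t],&j\text{ an unlabeled target of instruction }i,\\
1,&\text{otherwise.}\end{cases}
\]
Since $\ell_j^2-2\ell_ja+a'=(\ell_j-a)^2+(a'-a^2)$, the offset $o_j[t]$ is zero if $j$ is to be updated at time $t$, and at least $M$ otherwise. Therefore $H[t]=Uw[t]+o[t]$ satisfies $H[0]\ge0$ and
\[
H[t]=\rho\Bigl(U\Pi U^{-1}\bigl(H[t-1]-o[t-1]\bigr)+o[t]\Bigr),\qquad t\ge1.
\]
Both $o[t-1]$ and $o[t]$ are affine in the values kept at time $t-1$.

Together, $H[t]$ and these values form a state with $h[0]=\rho(A_xx+b_0)$ and $h[t]=\rho(Ah[t-1]+b_1)$ for $t\ge1$. To obtain a common bias, we use $b_0$ throughout and, as in \cite{hab,hpy}, add a neuron that equals $1$ from time $0$ on and feeds back with weights $b_1-b_0$. The output $\varphi(w[t])=\varphi(U^{-1}(H[t]-o[t]))$ is affine in the state, and the shifts do not affect it.
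\end{proof}

We can now implement the doubling scheme. Register $j$ will borrow register $\lfloor j/2\rfloor$ of the next block, which by then is no longer needed.

\begin{theorem}\label{thm:known}
Let $200\le k\le r$. For the target \eqref{eq:normal} and every $\eps\in(0,1)$, there is an RNN $\cR_\eps$ with at most $r+k$ neurons such that
\[
T(\cR_\eps,\eps)\le C\log(1+r/k)\log(1/\eps)+C',
\]
where $C$ is an absolute constant and $C'$ does not depend on $\eps$.
\end{theorem}

\begin{proof}
We use $s=14$ instructions and hence $28$ blocks. Let $n_0=\lfloor k/200\rfloor$, $p_\pm=\lceil r_\pm/28\rceil$, and $J=\{n_0,\dots,n_0+p_++p_--1\}$. Note that $|J|\le r$ and $28|J|\le r+54$. Each block has registers numbered $0,\dots,\max J$ and two further registers, called $\mathrm{sum}$ and $\mathrm{tmp}$.

Give the first $p_+$ elements of $J$ the sign $\varsigma_j=1$ and the others the sign $\varsigma_j=-1$. Load the numbers $z_i/\Lambda$ into distinct registers that have index in $J$ and sign $\sigma_i$. Load $\alpha/\Lambda^2$ into one of the sum registers, and set all other registers to zero. Let $n$ be the least positive integer with $(r+54)\Lambda^24^{-n}\le\eps$. For $j\in J$, define
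\[
\ell(j)=2\lfloor\log(j/n_0)\rfloor+(j\bmod2),\qquad c_j=\varsigma_j4^{n\ell(j)},
\]
and let $S=1+\max_{j\in J}\ell(j)$.

A \emph{pass} at address $a$ on the pair $(X,Y)$ consists of the following assignments, in which $j$ runs over the elements of $J$ with $\ell(j)=a$:
\begin{enumerate}
\item $Y_{\lfloor j/2\rfloor}\leftarrow|X_j|$;
\item $X_j\leftarrow-\frac12$;
\item $Y_{\mathrm{tmp}}\leftarrow X_{\mathrm{sum}}-\frac12\sum_{i\in J}c_iX_i$;
\item $X_j\leftarrow2Y_{\lfloor j/2\rfloor}-1$;
\item $X_{\mathrm{sum}}\leftarrow4Y_{\mathrm{tmp}}+2\sum_{i\in J}c_iX_i$.
\end{enumerate}
Each of assignments 2--5 is a $\min$ followed by a $\max$ with the same right-hand side. Assignment~1 is a $\min$ with $X_j$, a $\max$ with $X_j$, and a $\max$ with $-X_j$. For it we use separate instructions for even and odd $j$, so that each target has only one function. The targets in assignments 1, 2, and 4 carry the label $\ell(j)$, and the others carry none. This makes $8+6=14$ instructions.

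For $a=0,\dots,S-1$ in turn, the program performs $n$ passes at address $a$ on each of the $28$ consecutive pairs. If $\ell(j)=a$, then $\lfloor j/2\rfloor$ is either less than $n_0$ or an element of $J$ with $\ell(\lfloor j/2\rfloor)<a$. Hence assignment~1 overwrites nothing that is still needed.

A pass replaces $X_j=v_j\in[-1,1]$ by $2|v_j|-1\in[-1,1]$. The terms with $\ell(i)\ne a$ cancel between assignments 3 and 5, so $X_{\mathrm{sum}}$ becomes $4X_{\mathrm{sum}}+\sum_{\ell(j)=a}c_j(4|v_j|-1)$. Since $(2|v|-1)^2+4|v|-1=4v^2$, a pass multiplies
\[
X_{\mathrm{sum}}+\sum_{\ell(j)=a}c_jX_j^2
\]
by $4$. Let $\Sigma_a$ be the total of all sum registers before address $a$ is processed, and let $\Sigma_S$ be the final total. It follows that
\[
4^{-n(a+1)}\Sigma_{a+1}=4^{-na}\Sigma_a+\sum_{\text{blocks}}\ \sum_{\ell(j)=a}\varsigma_j\bigl(v_j^2-4^{-n}\widetilde v_j^{\,2}\bigr),
\]
where $v_j$ is now the initial content and $\widetilde v_j\in[-1,1]$ is the content after the $n$ passes. Summing over $a$ gives
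\[
\bigl|\Lambda^24^{-nS}\Sigma_S-q(x)\bigr|\le28|J|\Lambda^24^{-n}\le\eps.
\]

We apply Lemma~\ref{lem:ring} with $\varphi$ equal to $\Lambda^24^{-nS}$ times the total of the sum registers. The number of neurons is
\[
28(n_0+|J|+2)+50\le r+28n_0+160\le r+k.
\]
The program has $N=14\cdot28\,nS$ executions. Since $n_0\ge k/400$ and $k\le r$,
\[
S\le2+2\log(1+400r/k)\le22\log(1+r/k).
\]
Finally, $n$ exceeds $\frac12\log(1/\eps)$ by at most a constant independent of $\eps$. This yields the stated runtime.
\end{proof}

\section{Volumes of linear regions}\label{sec:regions}

This section prepares the lower bounds. We first show that a layer with few inactive neurons leaves a large convex set uncut. We then show that a polynomial cannot be approximated well on such a set.

If at most $k$ of $m$ neurons are inactive at each point, counting activation patterns gives an uncut set of relative volume $(em/k)^{-k}$. This would separate the two paradigms, but it loses a logarithmic factor. To avoid the loss we use an estimate for half-spaces, similar in spirit to \v Sid\'ak's inequality for Gaussian measures \cite{sidak}. Its proof uses Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}.

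\begin{lemma}\label{lem:halfspaces}
Let $X$ be uniformly distributed on a convex body, and let $\ell_1,\dots,\ell_n$ be affine functions with $p_i=\PP(\ell_i(X)>0)\le1/32$. Then
\[
\PP\bigl(\ell_i(X)\le0\text{ for all }i\bigr)\ge\exp\Bigl(-3\sum_ip_i\Bigr).
\]
\end{lemma}

\begin{proof}
We may discard the indices with $p_i=0$. The function $u\mapsto\PP(\ell_i(X)>u)$ is then continuous, positive near $0$, and equal to $1$ for very negative $u$. By Pr\'ekopa's theorem it is log-concave. Its logarithm therefore has a supporting line of negative slope at $0$. After multiplying $\ell_i$ by a positive constant, we have $\PP(\ell_i(X)>u)\le p_ie^{-u}$ for all $u\in\R$. Thus $Y_i=\rho(\ell_i(X)+1)$ satisfies
\[
\E Y_i\le\int_{-1}^\infty p_ie^{-u}\,du=ep_i.
\]

Write $\ell=(\ell_1,\dots,\ell_n)$ and $\psi(u)=\PP(\ell(X)\le u)$ for $u\in\R^n$. The function $\psi$ is nondecreasing in each coordinate and, again by Pr\'ekopa's theorem, log-concave. Let $\xi_1,\dots,\xi_n$ be exponential random variables with mean $b=1-e/32$, independent of each other and of $X$. Set $V_i=Y_i+\xi_i-1$, so that $\E V\le0$.

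Let $\nu$ be the law of $\xi-\mathbf 1$. Given $X$, the vector $V$ has density $W\ind{\ell(X)\le u}$ with respect to $\nu(du)$, where $W=\exp(\sum_iY_i/b)$. Consequently $\psi(V)>0$ almost surely, and
\[
\E\frac1{W\psi(V)}=\int_{\{\psi>0\}}\frac{\PP(\ell(X)\le u)}{\psi(u)}\,\nu(du)\le1.
\]
The inequality $\ln y\le y-1$ now gives $\E\ln\psi(V)\ge-\E\ln W$. By monotonicity and Jensen's inequality,
\[
\ln\psi(0)\ge\ln\psi(\E V)\ge\E\ln\psi(V)\ge-\frac eb\sum_ip_i.
\]
It remains to note that $e/b<3$.
\end{proof}

A greedy selection removes the assumption on the individual probabilities.

\begin{lemma}\label{lem:cell}
Let $P$ be a convex body, let $\zeta_1,\dots,\zeta_m$ be affine functions, and let $N(x)$ be the number of indices $i$ with $\zeta_i(x)<0$. There are convex bodies $Q\subseteq P'\subseteq P$ such that each $\zeta_i$ is nonnegative or nonpositive throughout $Q$, and
\[
\vol P'\ge32^{-m}\vol P,\qquad\vol Q\ge32^{-\mu}\vol P,
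\]
where $\mu$ is the average of $N$ over $P'$.
\end{lemma}

\begin{proof}
Start with $P$ and $I=\varnothing$. As long as some $\zeta_i$ with $i\notin I$ is negative on more than $1/32$ of the current body, add $i$ to $I$ and intersect the body with $\{\zeta_i\le0\}$. The final body $P'$ has volume at least $32^{-|I|}\vol P$.

For $i\in I$, the function $\zeta_i$ is negative almost everywhere on $P'$. For $i\notin I$, it is negative on a fraction $p_i\le1/32$ of $P'$. Thus $\mu=|I|+\sum_{i\notin I}p_i$. Let $Q=P'\cap\bigcap_{i\notin I}\{\zeta_i\ge0\}$. By Lemma~\ref{lem:halfspaces} and $e^3<32$,
\[
\vol Q\ge32^{-\sum_{i\notin I}p_i}\vol P'\ge32^{-\mu}\vol P.\qedhere
\]
\end{proof}

We next bound the volume of a set on which the output is affine, or on which the hidden state has lost some directions.

\begin{lemma}\label{lem:volume}
Let $f$ be a polynomial on $\R^r$ whose Hessian is nonsingular throughout a closed ball $B$. There is a constant $C_0\ge\vol B$ such that the following hold for every convex body $P\subseteq B$ and every $\delta>0$.
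\begin{enumerate}
\item[(a)] If $f$ is within $\delta$ of an affine function on $P$, then $\vol P\le C_0\delta^{r/2}$.
\item[(b)] Let $h$ be an affine map whose linear part has a kernel of dimension at least $j$. If $|f-\Psi\circ h|\le\delta$ on $P$ for some function $\Psi$, then $\vol P\le C_0\delta^{j/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $C$ denotes constants that depend only on $f$ and $B$. By John's theorem \cite{john}, $P$ contains an ellipsoid $\{x_0+Mu:\|u\|_2\le1\}$ of volume at least $r^{-r}\vol P$. Set $g(u)=f(x_0+Mu)$ and $H=\nabla^2g(0)=M^{T}\nabla^2f(x_0)M$. The norm of $M$ is at most the radius of $B$, and $|\det\nabla^2f|$ is bounded away from zero on $B$. Hence
\begin{equation}\label{eq:john}
\|H\|\le C\qquad\text{and}\qquad\vol P\le C|\det H|^{1/2}.
\end{equation}

In case (a), $g$ is within $\delta$ of an affine function on the unit ball. All norms on the space of polynomials of degree at most $\deg f$ are equivalent, so $\|H\|\le C\delta$. The claim follows from \eqref{eq:john}.

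In case (b), let $v$ be a unit vector such that $Mv$ lies in the kernel. The polynomial $(u,s)\mapsto g(u+sv)-g(u)$ is bounded by $2\delta$ for $\|u\|_2\le\frac12$ and $|s|\le\frac12$. Its mixed derivatives in $u$ and $s$ at the origin form the vector $Hv$, so equivalence of norms gives $\|Hv\|_2\le C\delta$. This holds on a subspace of dimension at least $j$. Thus at least $j$ singular values of $H$ are at most $C\delta$, and \eqref{eq:john} again gives the claim.
\end{proof}

\section{Lower bounds and optimal runtime}\label{sec:lower}

We state the lower bounds without weight sharing. A \emph{chain} of width $m$ and length $L$ consists of maps $h_j=\rho\circ W_j\circ h_{j-1}$, $1\le j\le L$, where $h_0(x)=x$ and each $W_j$ is affine with values in $\R^m$. Narrower layers are included by padding with zeros. The states $h[0],\dots,h[t]$ of an RNN form a chain of length $t+1$.

We say that $h_j$ \emph{determines $f$ to within $\delta$} if $|f-\Psi\circ h_j|\le\delta$ on $\Omega$ for some function $\Psi$. No regularity of $\Psi$ is required. If $h_j$ has this property, then so do all earlier layers.

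\begin{theorem}\label{thm:lower}
Let $f$ be a polynomial on $\R^d$, let $r\ge1$ be the maximal rank of its Hessian, and let $m=r+k$ with $k\ge0$. There is a constant $c=c(f,D)>0$ such that the following hold for every chain of width $m$ and length $L$ for which some affine function of $h_L$ is within $\eps$ of $f$ on $\Omega$.
\begin{enumerate}
\item[(i)] We have $\eps\ge c\,(em/r)^{-2L}$.
\item[(ii)] If $h_L$ determines $f$ to within every $\delta>0$, then $\eps\ge c\,2^{-10kL/r}$.
\item[(iii)] Fix $\beta\ge1$. If $h_L$ determines $f$ to within $\eps^\beta$, then
\[
L\ge(1-o(1))\,\frac\beta{10}\ln\Bigl(1+\frac r{(k+2)\beta}\Bigr)\log(1/\eps),
\]
where $o(1)\to0$ as $\eps\to0$, uniformly over all such chains.
\end{enumerate}
\end{theorem}

\begin{proof}
The Hessian has rank $r$ on a dense set, and hence at an interior point $x_0$ of $\Omega$. As a symmetric form, it is nondegenerate on its range $U$. We restrict $f$ and the chain to a small ball $B\subset\Omega$ about $x_0$ in $x_0+U$, which we identify with $\R^r$. Lemma~\ref{lem:volume} then applies.

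In each part we choose convex bodies $B=P_0\supseteq P_1\supseteq\dots\supseteq P_L$ such that $h_j$ is affine on $P_j$. Given $P_{j-1}$, the map $\zeta=W_j\circ h_{j-1}$ is affine there, and it suffices to choose $P_j$ so that no coordinate of $\zeta$ changes sign on it. By Lemma~\ref{lem:volume}(a),
\begin{equation}\label{eq:final}
\vol P_L\le C_0\eps^{r/2}.
\end{equation}

Part (i) is the usual counting bound. Any $m$ hyperplanes divide $\R^r$ into at most $\sum_{i\le r}\binom mi\le(em/r)^r$ regions. Choosing a largest one gives $\vol P_j\ge(em/r)^{-r}\vol P_{j-1}$, and (i) follows from \eqref{eq:final}.

For (ii) and (iii), we apply Lemma~\ref{lem:cell} to $P_{j-1}$ and $\zeta$, and set $P_j=Q$. We must bound the resulting $\mu$. For $I\subseteq\{1,\dots,m\}$, let $E_I$ be the convex set of points in $P_{j-1}$ at which exactly the coordinates of $\zeta$ with index in $I$ are negative. On the closure of $E_I$, the map $h_j$ is affine of rank at most $m-|I|$. Its kernel therefore has dimension at least $|I|-k$. If $h_L$ determines $f$ to within $\delta$, then Lemma~\ref{lem:volume}(b) yields
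\begin{equation}\label{eq:forget}
\vol E_I\le C_0\delta^{(|I|-k)/2}\qquad\text{whenever }|I|>k.
\end{equation}

In case (ii), we let $\delta\to0$ in \eqref{eq:forget} and find that $N\le k$ almost everywhere on $P_{j-1}$. Thus $\mu\le k$ in every step, and $\vol P_L\ge32^{-kL}\vol B$. Together with \eqref{eq:final}, this proves (ii).

In case (iii), take $\delta=\eps^\beta$ with $\eps<1$, and put
\[
\Delta=\frac\beta2\ln\frac1\eps,\qquad v_j=\frac1\Delta\ln\frac{C_0}{\vol P_j}\ge0.
\]
By \eqref{eq:forget}, every $E_I$ with $|I|\ge k+1+v_{j-1}$ has volume at most $e^{-\Delta}\vol P_{j-1}$. There are at most $2^m$ such sets, so they cover a fraction of at most $64^me^{-\Delta}$ of the body $P'$ in Lemma~\ref{lem:cell}. For $\eps$ below a threshold that depends only on $m$, it follows that
\[
\mu\le k+1+v_{j-1}+m\,64^me^{-\Delta}\le k+2+v_{j-1}.
\]
Since $v_j\le v_{j-1}+\mu(\ln32)/\Delta$, we obtain
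\[
k+2+v_j\le(k+2+v_{j-1})\exp\Bigl(\frac{\ln32}{\Delta}\Bigr).
\]
By \eqref{eq:final}, $v_L\ge r/\beta$. Hence
\[
L\ge\frac{\Delta}{\ln32}\,\ln\frac{k+2+r/\beta}{k+2+v_0}.
\]
Here $\Delta/\ln32=\frac\beta{10}\log(1/\eps)$, while $v_0$ does not depend on the chain and tends to zero with $\eps$. This proves (iii).
\end{proof}

For $\beta=1$, the hypothesis of (iii) holds automatically. For $\beta\ge\max\{1,r/(k+2)\}$, the coefficient of $\log(1/\eps)$ in (iii) is already of order $r/(k+2)$. Thus the linear cost does not require convergence. It is incurred as soon as a computation with error $\eps$ can be continued to one with error $\eps^\beta$.

We now combine the constructions with the lower bounds.

\begin{theorem}\label{thm:detailed}
Let $q$ be a quadratic polynomial whose Hessian has rank $r\ge1$, and let $m=r+k$. With an absolute constant $C$,
\begin{align}
\frac1{10\log(m/r)}&\le\trev(q,m)\le\frac3{\log(m/r)},&&k\ge4,\label{eq:a}\\
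\frac1{20}\ln\Bigl(1+\frac rk\Bigr)&\le\tcl(q,m)\le C\log\Bigl(1+\frac rk\Bigr),&&200\le k\le r,\label{eq:b}\\
\frac1{5\log(m/r)}&\le\tcl(q,m)\le\frac3{\log(m/r)},&&k\ge\max\{r,4\}.\label{eq:c}
\end{align}
The three lower bounds hold for every polynomial whose Hessian has maximal rank $r$.
\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:single}, Theorem~\ref{thm:known}, and $\tcl\le\trev$. For the lower bounds, we apply Theorem~\ref{thm:lower} with $L=T(\cR,\eps)+1$.

If $k\ge r$, then $(em/r)^2\le(m/r)^5$. Part (i) gives the lower bound in \eqref{eq:c}, and hence also that in \eqref{eq:a} for such $k$. The lower bound in \eqref{eq:b} is part (iii) with $\beta=1$, because $\ln(1+r/(k+2))\ge\frac12\ln(1+r/k)$ for $k\ge2$.

It remains to prove the lower bound in \eqref{eq:a} for $k\le r$. We may assume that $T(\cR,\delta)<\infty$ for all $\delta>0$. All outputs after time $t\ge0$ are functions of $h[t]$, so $h[t]$ determines the target to within every $\delta>0$. Part (ii) gives
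\[
T(\cR,\eps)+1\ge\frac r{10k}\log\frac c\eps.
\]
The claim follows from $k/r\le\log(1+k/r)=\log(m/r)$.
\end{proof}

Theorem~\ref{thm:main} is now immediate. For $k\le r$ we have $\log(m/r)\asymp k/r$, and we use \eqref{eq:a} and \eqref{eq:b}. For $k\ge\max\{r,4\}$ we have $\trev\le3$, so $\log(1+\trev)\asymp\trev$, and we use \eqref{eq:a} and \eqref{eq:c}.

\section{Conclusion and Outlook}

For quadratic polynomials with Hessian of rank $r$ and RNNs with at least $r+200$ neurons, we have determined the optimal runtime per bit under both orders of the quantifiers, up to absolute constants. Reversal costs only a constant factor once there are twice as many neurons as the rank. When there are few spare neurons, it turns a logarithmic runtime per bit into a linear one. Weight sharing is not responsible, since the lower bounds allow distinct layers and the upper bounds are attained by RNNs.

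Three questions remain. First, we have matched the lower bounds only for degree two, and the joint dependence on rank and degree is open. Second, the networks of Theorem~\ref{thm:known} use weights whose size and precision grow with $1/\eps$, and we do not know how far this growth can be restricted. Third, our argument relies on the convention of \cite{hab} that the input is presented once. Whether reversal has a comparable cost when the RNN may read its input at every step requires a different approach.

\end{document}
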